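# Provable Costs of Combinatorial Extrapolation: Derivation Width and a Statistical Threshold at $K^{m/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial extrapolation with $m$ interacting factors, each drawn from one of $K$ domains. A learner receives labels on some combinations of domains and must predict on the others. The label is multilinear in unknown features of any dimension, whose covariances differ across domains by a factor of at most $\kappa$. We show that for every training design and target, a combinatorial quantity, the *derivation width*, determines the exponent of $\kappa$ in the sample complexity up to an additive $2m$. We then determine the width of random designs up to logarithmic factors. For $m\ge3$ and $K^\alpha$ random combinations, polynomially many labels suffice when $\alpha>m/2$. When $1<\alpha<m/2$, every combination is still identifiable, but at $\kappa=K$ the optimal number of labels is $\exp\big(\widetilde\Theta(K^{(m-2\alpha)/(m-2)})\big)$. Thus the $K^{m/2}$ barrier, which is computational in tensor completion, is information-theoretic here. It disappears if the covariances agree exactly, or if the combinations are chosen by changing one factor at a time.

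## 1 Introduction

A predictor with several inputs is usually trained on a small fraction of the ways in which those inputs can be combined. If each of $m$ inputs comes from one of $K$ domains, such as sensors, languages or visual styles, there are $K^m$ combinations. This paper addresses the following question:

<p align="center"><em>Given the combinations available for training, how many labels are needed to predict on a new one?</em></p>

Existing answers cover two situations. For two interacting factors, Simchowitz et al. (2023) give finite-sample guarantees when three of four blocks are observed. For many factors that combine additively, Mahajan et al. (2025) show that nearly linearly many random combinations identify all the others. To our knowledge, no sample complexity characterization was available for three or more factors with arbitrary interactions. In particular, it was unclear whether the optimistic additive picture survives in that setting.

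We approach the problem through an idea of Agarwal et al. (2022) from transfer in reinforcement learning. They observed that a representation can fit every source task while permuting the latent states differently in each. Their remedy is *cross-sampling*: the output of one task is fed into another, which ties the permutations together. A covariance comparison then carries the error to the target, without identifying the features.

In our problem, each training combination is a cross-sample that ties together $m$ unknown changes of basis. Reaching a target requires composing many such ties. We find that the statistical cost depends on how many changes of basis remain uncancelled along the way.

Our **main contributions** are as follows.

- **A complexity measure for designs.** We define the derivation width $w$ of a target with respect to a design. The sample complexity is $\kappa^{w\pm O(m)}$, up to factors that do not depend on $\kappa$ (Theorems 1 and 3). The upper bound involves neither the feature dimension nor any spectral condition.
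- **Guarantees for random designs.** For $n\ge K\,\mathrm{polylog}(K)$ random combinations, we show that every target has width $\widetilde O\big(1+(K^{m/2}/n)^{2/(m-2)}\big)$ (Theorem 2).
- **A matching lower bound.** This rate is tight, and it forces a superpolynomial number of labels below $K^{m/2}$ combinations (Theorem 4). The hard instance has noiseless binary labels and two hypotheses. For designs of nearly linear size, a polylogarithmic $\kappa$ already forces $\exp(K/\mathrm{polylog}\,K)$ labels.

One intermediate result may be useful elsewhere. Lemma 2 converts short integer relations among combinations into narrow noncommutative ones, for any fixed number of factors.

### 1.1 Related Work

| | Model | Design | Guarantee |
|---|---|---|---|
| Simchowitz et al. (2023) | Bilinear, spectral decay | Three of four blocks | Finite-sample upper bounds |
| Mahajan et al. (2025) | Additive energies | Arbitrary or random | Identification |
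| Barak and Moitra (2016) | Low-rank tensor | Random entries | Polynomial time at $K^{m/2}$ entries |
| Theorems 1 and 3 | Multilinear, any dimension | Arbitrary | Exponent of $\kappa$ up to an additive $2m$ |
| Theorems 2 and 4 | Multilinear, any dimension | Random | Statistical threshold at $K^{m/2}$, with matching trade-off below it |

*Table 1: Results on prediction for unseen combinations.*

**Combinatorial extrapolation.** The closest work is Simchowitz et al. (2023), building on Netanyahu et al. (2023). They assume a one-sided covariance comparison and spectral decay. We assume a two-sided comparison and known input marginals, with no decay, so the settings are not nested even for two factors. Our subject is $m\ge3$. Dong and Ma (2023) treat additive models. Schug et al. (2024) use connected task supports to make the identification of modules consistent across tasks. Uselis et al. (2026) study the geometry that compositional generalization imposes on embeddings.

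**Tensor completion and random XOR.** For tensors of bounded rank, nearly linearly many entries suffice statistically (Ghadermarzy et al., 2019), while the known efficient methods need about $K^{m/2}$ (Barak and Moitra, 2016). Our trade-off has the same form as the running time for refuting random XOR formulas (Raghavendra et al., 2017), but it counts labels and binds learners with unlimited computation. The expansion argument in our lower bound is the standard one from proof complexity (Ben-Sasson and Wigderson, 2001). Short relations modulo two in random formulas were studied by Feige et al. (2006).

**Words in products of groups.** The group in which our derivations live also describes perfect strategies for entangled XOR games (Bene Watts et al., 2019; Bene Watts and Helton, 2020). The latter paper reduces its three-player membership question to an abelian one by taking commutators of partly cancelling words. Iterated commutators of this kind are a standard tool for subdirect products (Bridson et al., 2013). We borrow this device and add control of the width.

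## 2 Preliminaries

There are $m\ge2$ *slots*. Slot $k$ has an input space $\mathcal X_k$ and $K\ge2$ distributions $D_{k,1},\dots,D_{k,K}$ on it, called *domains*. A *combination* $s\in[K]^m$ specifies the input law $D_s=\bigotimes_k D_{k,s_k}$. A *design* is a nonempty set $T$ of combinations. We write $\chi(s)\in\mathbb Z^{mK}$ for the concatenated one-hot encoding of $s$.

The learner knows the domains. It may repeatedly choose $s\in T$ and receive $(x,y)$, where $x\sim D_s$, $y\in[-1,1]$ and $\mathbb E[y\mid x]=f^\star(x)$. We count these labeled samples. The risk on a combination $t$ is
$$R_t(f)=\mathbb E_{x\sim D_t}\big(f(x)-f^\star(x)\big)^2 .$$

**Definition 1 (Balanced predictor).** A multilinear predictor has the form
$$f(x)=\langle\Theta,\ \phi_1(x_1)\otimes\cdots\otimes\phi_m(x_m)\rangle,$$
where $\phi_k:\mathcal X_k\to\mathbb R^{d_k}$ is square integrable under each domain, and the dimensions $d_k$ are arbitrary. Let $\Sigma_{k,i}=\mathbb E_{D_{k,i}}[\phi_k\phi_k^\top]$. The predictor is *$\kappa$-balanced* if $\Sigma_{k,i}\preceq\kappa\Sigma_{k,j}$ for all $k,i,j$.

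**Assumption 1 (Realizability).** The learner has a finite class $\mathcal F$ of multilinear predictors with values in $[-1,1]$, each given with its features, and $f^\star\in\mathcal F$.

**Assumption 2 (Bounded covariance shift).** The predictor $f^\star$ is $\kappa$-balanced for a known $\kappa\ge1$.

Some condition like Assumption 2 is needed. Otherwise, disjoint domains could use disjoint feature coordinates, and unseen combinations would be unconstrained.

We now define our complexity measure. Let $\Gamma$ be the group of words over $[K]$ in which two adjacent equal letters cancel. Its identity is the empty word $\emptyset$. For $u\in\Gamma^m$, let $|u|$ be the total length of its $m$ reduced words. A combination is an element of $\Gamma^m$ with one letter in each slot.

**Definition 2 (Derivation width).** A *derivation* of $u\in\Gamma^m$ is a sequence $s^1,\dots,s^L\in T$ with $s^1\cdots s^L=u$. Its length is $L$ and its width is $\max_j|s^1\cdots s^j|$. We write $w(T,t)$ for the least width of a derivation of $t$, and set it to $\infty$ if there is none.

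Equivalently, each slot holds a stack. Reading a letter pops the stack if that letter is on top, and pushes the letter otherwise. The width is the largest total height of the stacks.

**Example 1 (Symbols in different styles).** Each input displays a hidden symbol in one of $K$ styles, and the label is an arbitrary function of the $m$ symbols. The features are one-hot encodings of the symbols. Assumption 2 says that the frequency of a symbol changes by a factor of at most $\kappa$ between styles. All our hard instances have this form.

**Example 2 (Narrow designs).** For $m=2$, view $T$ as a bipartite graph. The edges $(i_1,j_1),(i_2,j_1),(i_2,j_2),\dots,(i_q,j_q)$ of a path derive $(i_1,j_q)$ with width $2$. Large finite width therefore requires $m\ge3$.

For any $m$, the *anchored design* consists of one combination $a$ and all combinations that differ from it in one slot. Let $s^k$ agree with $t$ in slot $k$ and with $a$ elsewhere. Then $s^1,a,s^2,a,\dots,s^m$ derives $t$ with width at most $2m$.

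In statements about random designs, $m\ge3$ is fixed, $K$ is sufficiently large, and constants may depend on $m$. The design consists of $n$ independent uniform draws from $[K]^m$. We set
$$\omega=\big(K^{m/2}/n\big)^{2/(m-2)} .$$

## 3 Extrapolation from Designs of Small Width

### 3.1 The Algorithm

The learner does not need to find a derivation. It only has to impose on its estimate the covariance condition that the truth satisfies.

> **Algorithm 1: Screened least squares**
>
> 1. Remove from $\mathcal F$ every predictor that is not $\kappa$-balanced. This step uses no labels.
> 2. Draw $N_0$ labeled samples from each $s\in T$.
> 3. Return a remaining predictor $\hat f$ with the least total squared loss.

We make no claim about the computational cost of this procedure.

### 3.2 Main Result

**Theorem 1 (Any design).** *Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. For every combination $t$ that has a derivation of width $w$ and length $L$,*
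$$R_t(\hat f)\le C\,L^2\kappa^{w+m}\,\frac{\log(|\mathcal F|/\delta)}{N_0},$$
*where $C$ is an absolute constant. If $w=w(T,t)<\infty$, one can take $L\le2(mK)^w$.*

For the anchored design, $O(m^3K\kappa^{3m}\log(|\mathcal F|/\delta)/\varepsilon)$ labels therefore give risk $\varepsilon$ on all $K^m$ combinations. The next result covers designs that are drawn at random.

**Theorem 2 (Random designs).** *There is a constant $C=C(m)$ such that, if $n\ge K\log^CK$, then with probability $1-O(1/K)$ every combination has a derivation of width at most $\max\{1,\omega\}\log^CK$ and length at most $K^C$.*

*If $n\ge K^{m/2+\eta}$ for a fixed $\eta>0$, then with probability $1-O(1/K)$ every combination has a derivation whose width and length are bounded in terms of $m$ and $\eta$ alone.*

### 3.3 Proof Sketch

The argument has three parts, and the appendices contain the full proofs. The first part transfers error along a derivation.

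**Lemma 1 (Error transfer).** *Let $f$ and $f^\star$ be $\kappa$-balanced. If $s^1,\dots,s^L$ derives $t$ with width $w$, then*
$$\sqrt{R_t(f)}\le\kappa^{(w+m)/2}\sum_{j=1}^L\sqrt{R_{s^j}(f)} .$$

Each domain defines a change of basis between the features of $f$ and those of $f^\star$. A training combination says that the tensor product of its $m$ changes of basis nearly maps one core tensor to the other. We apply these maps forward and backward in alternation. Repeated letters cancel exactly, and each letter still on a stack costs a factor $\sqrt\kappa$.

The second part removes the difficulty that letters do not commute.

**Lemma 2 (From integer relations to derivations).** *Let $m\ge3$, $\ell\ge1$ and $h\ge2$. Suppose that:*

*(a) every $\chi(t)$ is a sum of at most $\ell$ terms $\pm\chi(s)$ with $s\in T$;*

*(b) for all slots $k\ne k'$ and letters $i,j$, some product of at most $h$ elements of $T$ equals $i$ in slot $k$ and $j$ in slot $k'$.*

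*Then every combination has a derivation of width at most $h^C\ell$ and length at most $(h\ell)^C$, where $C$ depends only on $m$.*

Condition (b) lets us derive commutators with $m-1$ arguments in any one slot. Condition (a) then lowers the number of arguments one step at a time. The corrections cancel as we go, so the width stays linear in $\ell$.

The last part supplies the integer relations.

**Lemma 3 (Short relations).** *Let $m\ge2$, let $g$ be a prime with $m<g\le K$, and let $\rho\le\lfloor K/g\rfloor$ be a positive integer. If*
$$n\ge C_m\,g^{m/2}\,K^{m/2+m/(2g)}\,\rho^{1-m/2}\log^2K,$$
*then with probability at least $1-1/K$, every $\chi(t)$ is a sum of fewer than $2g\rho$ terms $\pm\chi(s)$ with $s\in T$.*

We prove this by constructing a well-spread distribution on the relations that contain a prescribed target.

## 4 Failure of Extrapolation from Wide Designs

The factor $\kappa^w$ in Theorem 1 cannot be avoided by any learner. The lower bounds below allow adaptive sampling and arbitrary output predictors. Each uses a class of two $\kappa$-balanced predictors with noiseless labels in $\{0,1\}$.

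**Theorem 3 (Lower bound for any design).** *Let $\kappa\ge2mK$, and let $w$ be an integer with $2m<w\le w(T,t)$. There are domains and a class of two predictors with the following property. Every learner that uses at most*
$$\tfrac14\Big(\frac{\kappa}{2mK}\Big)^{w-2m}$$
*labels has, for one of the two choices of $f^\star$, risk $R_t\ge1/32$ with probability at least $1/4$.*

For a fixed design and target with $w=w(T,t)<\infty$, the exponent of $\kappa$ in the optimal sample complexity thus lies between $w-2m$ and $w+m$.

The construction extends the permutation example of Agarwal et al. (2022). The hidden symbols are words, and long words are rare. The wrong decoder appends the letter $i$ to every symbol seen in domain $i$. We choose the label function so that the training combinations reveal this mistake only on very long words, while the target reveals it on typical ones.

For random designs, a smaller symbol space lowers the required shift, and the failure occurs on average over all targets.

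**Theorem 4 (Lower bound for random designs).** *Suppose $n\ge K$ and $\omega\ge C\log K$ for a sufficiently large $C=C(m)$. There are numbers*
$$b=\Theta(\omega/\log K),\qquad \kappa_0=\Theta\big((n/K)^{2/(m-2)}\log K\big)$$
*such that, with probability at least $1-3/K$ over the design, both of the following hold.*

1. *At least half of all combinations $t$ have $w(T,t)>b$.*
2. *For every $\kappa\ge2\kappa_0$, there are domains and a class of two predictors with the following property. Every learner that uses at most $\frac12(\kappa/\kappa_0)^{b/4}$ labels has, for one of the two choices of $f^\star$, average risk $K^{-m}\sum_tR_t\ge1/32$ with probability at least $1/4$.*

The domains and features in Theorem 4 do not depend on $T$. If the class must be fixed before the design is drawn, we can include the two predictors for every possible design. This gives $\log|\mathcal F|=O(n\log K)$, so polynomial sample complexity is still ruled out.

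### 4.1 The Threshold for Random Designs

Substituting $n=\lceil K^\alpha\rceil$ into Theorems 1, 2 and 4 gives the following picture.

**Corollary 1.** *Fix $m\ge3$ and $\alpha>1$, and write $Q=\log(|\mathcal F|/\delta)/\varepsilon$. With probability $1-O(1/K)$ over the design, the number of labels needed for risk $\varepsilon$ on all combinations satisfies the following.*

1. *If $\alpha>m/2$, then $O(n\kappa^{O(1)}Q)$ labels suffice for every $\kappa$.*
2. *If $\alpha<m/2$ and $\kappa=K$, then $\exp\big(\widetilde O(K^{(m-2\alpha)/(m-2)})\big)\,Q$ labels suffice. In the worst case, $\exp\big(\widetilde\Omega(K^{(m-2\alpha)/(m-2)})\big)$ labels are necessary, even for constant $Q$.*
3. *If $\kappa=1$, then $K^{O(1)}Q$ labels suffice.*

For example, take three factors and $\kappa=K$. A random design with $K^{1.25}$ combinations determines every prediction, but learning from it takes $\exp(\widetilde\Theta(\sqrt K))$ labels. The anchored design has only $3K-2$ combinations and needs polynomially many labels.

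## 5 Conclusion

Derivation width determines how covariance shift affects the sample complexity of multilinear extrapolation. For random designs, it produces a statistical threshold at $K^{m/2}$ combinations, far above the number needed for identification. Choosing combinations that differ in one factor avoids this cost.

Our results leave one range unresolved. Below the threshold, the upper bound is polynomial when $\kappa\le1+1/(\omega\,\mathrm{polylog}\,K)$, and the lower bound applies when $\kappa\ge2\kappa_0$. We do not know the answer between these values, which includes constant $\kappa>1$. We also have not optimized the dependence on $m$ in Theorem 2.

# Appendices

## A Error Transfer

### A.1 Proof of Lemma 1

Index $f^\star$ by $0$ and $f$ by $1$. Superscripts in parentheses are read modulo $2$.

**Invertible feature maps.** Fix a slot and omit it from the notation. For each predictor, the matrices $\Sigma_i^{(a)}$ have a common kernel, to which the features are almost surely orthogonal in every domain. After removing it, we may assume that they are positive definite, of dimension $d^{(a)}$. Put $d=d^{(0)}+d^{(1)}$.

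The coordinates of $\phi^{(0)}$ and $\phi^{(1)}$ span a subspace of $L^2(D_i)$ of dimension at most $d$. Add orthogonal directions to obtain a Euclidean space $\mathcal E_i$ of dimension exactly $d$. The map $v\mapsto\langle v,\phi^{(a)}\rangle$ is injective. Extend it to a bijection $A_i^{(a)}:\mathbb R^d\to\mathcal E_i$ by sending the extra coordinates isometrically onto the orthogonal complement of its range. Then
$$\|A_i^{(a)}(v,v')\|^2=v^\top\Sigma_i^{(a)}v+\|v'\|^2,$$
and balance gives
$$\big\|A_i^{(a)}(A_j^{(a)})^{-1}\big\|\le\sqrt\kappa\qquad\text{for all }i,j,a.\tag{1}$$

Pad the core tensors $\Theta^{(a)}$ with zeros. For a combination $s$, let $A_s^{(a)}$ be the tensor product of the maps in the $m$ slots, and put
$$\Delta_s=A_s^{(1)}\Theta^{(1)}-A_s^{(0)}\Theta^{(0)} .$$
Since $D_s$ is a product measure, $\|\Delta_s\|^2=R_s(f)$.

**Operators for words.** Within a slot, put $B_i^{(a)}=(A_i^{(a)})^{-1}A_i^{(a+1)}$, so that $B_i^{(a)}B_i^{(a+1)}=I$. For a reduced word $u=i_1\cdots i_q$, define
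$$M(u)=B_{i_1}^{(0)}B_{i_2}^{(1)}\cdots B_{i_q}^{(q-1)} .$$
Then $M(ui)=M(u)B_i^{(q)}$, whether or not the new letter cancels. Moreover, for any letters $i,j$, the operator $A_i^{(0)}M(u)(A_j^{(q)})^{-1}$ is a product of $q+1$ operators of the form in (1). Its norm is therefore at most $\kappa^{(q+1)/2}$. Extend $M$ to $\Gamma^m$ by tensor products.

**Telescoping.** Let $u^j=s^1\cdots s^j$. The word in each slot of $u^j$ has length congruent to $j$ modulo $2$. Set $v_j=M(u^j)\Theta^{(j)}$. Then
$$v_j-v_{j-1}=\pm\,M(u^{j-1})\big(A_{s^j}^{(j-1)}\big)^{-1}\Delta_{s^j},$$
and hence
$$\big\|A_t^{(0)}(v_j-v_{j-1})\big\|\le\kappa^{(|u^{j-1}|+m)/2}\,\|\Delta_{s^j}\| .$$
Finally, $v_0=\Theta^{(0)}$ and $v_L=(A_t^{(0)})^{-1}A_t^{(1)}\Theta^{(1)}$. Thus $A_t^{(0)}(v_L-v_0)=\Delta_t$, and summing over $j$ proves the lemma. ∎

### A.2 Proof of Theorem 1

For a fixed $f$ and a sample from $s$, let $X=(f(x)-y)^2-(f^\star(x)-y)^2$. Then $|X|\le4$, $\mathbb EX=R_s(f)$ and $\mathbb EX^2\le16R_s(f)$. By Bernstein's inequality, the probability that $f$ has empirical loss no larger than that of $f^\star$ is at most $\exp(-cN_0\sum_{s\in T}R_s(f))$, for an absolute constant $c>0$.

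The predictor $f^\star$ survives the screening. A union bound therefore gives, with probability at least $1-\delta$,
$$\sum_{s\in T}R_s(\hat f)\le C\log(|\mathcal F|/\delta)/N_0 .$$
Lemma 1 now gives the risk bound.

A shortest derivation of width at most $w$ never repeats a prefix product. There are at most $\sum_{j\le w}(mK)^j\le2(mK)^w$ elements of $\Gamma^m$ of length at most $w$, which bounds $L$. ∎

## B Proof of Lemma 2

Call a group element *short* if its length is at most $h^{O(1)}\ell$. Call it *cheap* if it has a derivation of width $h^{O(1)}\ell$ and length $(h\ell)^{O(1)}$. Each implication below means that any choice of constants in its hypotheses yields constants for its conclusion, uniformly over the elements involved. The implications are nested to a depth that depends only on $m$, so the final constants depend only on $m$. Constant factors are absorbed because $h\ge2$.

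Let $E\le\Gamma$ be the subgroup of words of even length. For $u\in\Gamma$, let $u^{\langle k\rangle}\in\Gamma^m$ have $u$ in slot $k$ and $\emptyset$ elsewhere. We use the conventions $a^v=v^{-1}av$, $[a,v]=a^{-1}v^{-1}av$ and $[u_1,\dots,u_c]=[[u_1,\dots,u_{c-1}],u_c]$, with $[u_1]=u_1$.

### B.1 Closure Properties

**(C1)** *Cheap elements are short. Inverses and products of boundedly many cheap elements are cheap.*

For inverses, reverse the derivation, which at most doubles its width. For products, concatenate the derivations.

**(C2)** *Suppose $\gamma_0,\dots,\gamma_q$ are short, $q\le(h\ell)^{O(1)}$, and each $\gamma_{j-1}^{-1}\gamma_j$ is cheap. Then $\gamma_0^{-1}\gamma_q$ is cheap.*

Concatenate the derivations of the increments. Every prefix product is some $\gamma_0^{-1}\gamma_{j-1}$ times a prefix product of one increment. The width therefore does not grow with $q$.

**(C3)** *For a short $u\in E$ and slots $k\ne k'$, there is a cheap $\tilde u\in E^m$ with $\tilde u_k=u$ and $\tilde u_{k'}=\emptyset$.*

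Fix a letter $o$. For each letter $i$ of $u$, use hypothesis (b) to produce $i$ in slot $k$ and $o$ in slot $k'$. Concatenate these products. There are at most $h|u|$ factors, and the copies of $o$ cancel because $|u|$ is even. All slots have the same length parity, so $\tilde u\in E^m$.

### B.2 Commutator Identities

Let $\mathcal C_c$ denote the products of boundedly many elements $[u_1,\dots,u_c]^{\pm1}$ with short $u_j\in E$. This class is preserved under conjugation by short elements of $E$. The identities
$$[ab,v]=[a,v]^b[b,v],\qquad[a^{-1},v]=\big([a,v]^{-1}\big)^{a^{-1}}$$
show that $[a,v]\in\mathcal C_{c+1}$ whenever $a\in\mathcal C_c$ and $v\in E$ is short.

Fix short $u_2,\dots,u_c\in E$ and put $\Phi(x)=[x,u_2,\dots,u_c]$. We claim that, for short $x,y\in E$,
$$\Phi(xy)\in\Phi(x)\,\mathcal C_{c+1}\quad\text{if }y\in\mathcal C_2,\tag{2}$$
$$\Phi(xy)\in\Phi(x)\Phi(y)\,\mathcal C_{c+1}.\tag{3}$$
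Both are immediate for $c=1$. To pass from $c$ to $c+1$, use
$$[XY,u]=[X,u]\;[[X,u],Y]\;[Y,u].\tag{4}$$
If $Y\in\mathcal C_{c+1}$, the last two factors lie in $\mathcal C_{c+2}$, since $[[X,u],Y]=[Y,[X,u]]^{-1}$. This proves the step for (2).

The same observation lets us discard the $\mathcal C_{c+1}$ factor in the step for (3). Now apply (4) with $X=\Phi(x)$ and $Y=\Phi(y)$. Its middle factor is a commutator with $c+2$ short arguments, and we move it to the right by conjugation. This proves (3).

Define the *signed count* of an even word $i_1\cdots i_{2q}$ to be $\sum_j(-1)^{j+1}\mathbf e_{i_j}\in\mathbb Z^K$. This is a homomorphism on $E$. Call a word *neutral* if its signed count is zero.

If $z$ is short and neutral, there is a chain of short words
$$\emptyset=z_0,z_1,\dots,z_q=z,\qquad q\le|z|,\qquad z_{j-1}^{-1}z_j\in\mathcal C_2.\tag{5}$$
To construct it, put $y_i=io$ and write $z=y_{i_1}y_{i_2}^{-1}y_{i_3}y_{i_4}^{-1}\cdots$. Each $y_i$ appears equally often with each sign. Remove opposite pairs one at a time, using
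$$A\,y\,B\,y^{-1}C=ABC\cdot[B,y^{-1}]^C .$$
Every intermediate word has length at most $2|z|$.

### B.3 Downward Induction

Let $P(c)$ be the statement that $[u_1,\dots,u_c]^{\langle k\rangle}$ is cheap for every slot $k$ and all short $u_1,\dots,u_c\in E$. By (C1), it implies that every element of $\mathcal C_c$, placed in one slot, is cheap.

**Base case $P(m-1)$.** Use (C3) to lift each $u_j$ to a cheap element that is trivial in a different one of the $m-1$ slots other than $k$. The commutator of the lifts is cheap. In every slot other than $k$ it has a trivial argument, so it is trivial there.

**From $P(c+1)$ to $P(c)$, for $c\ge1$.** Fix $u_2,\dots,u_c$ and the associated map $\Phi$. We proceed in three steps.

*Step 1.* If $x\in E$ is short and $z$ is short and neutral, then $\big(\Phi(x)^{-1}\Phi(xz)\big)^{\langle k\rangle}$ is cheap. Indeed, along the chain (5), the words $\Phi(xz_j)$ are short. By (2), their increments lie in $\mathcal C_{c+1}$. The claim follows from $P(c+1)$ and (C2). It holds in every slot and for every choice of short arguments defining $\Phi$.

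*Step 2.* Let $x=ij$ be a two-letter word. Choose combinations $t,t'$ that have $i$ and $j$ in slot $k$, respectively, and agree elsewhere. By hypothesis (a), $\chi(t)-\chi(t')$ is a sum of at most $2\ell$ signed training vectors. Summing the coordinates of one slot shows that both signs occur equally often.

Multiply these training combinations in an order that alternates the signs, beginning with a positive one. The product $\tilde x\in E^m$ is cheap. It equals $xz_k$ in slot $k$ and $z_{k'}$ in each other slot $k'$, where all these words $z_k,z_{k'}$ are short and neutral.

Lift $u_2,\dots,u_c$ by (C3). The element $[\tilde x,\tilde u_2,\dots,\tilde u_c]$ is cheap. Its slot $k$ is $\Phi(xz_k)$. Its slot $k'$ is $\Phi_{k'}(z_{k'})$, where $\Phi_{k'}$ is formed from the $k'$-components of the lifts. Since $\Phi_{k'}(\emptyset)=\emptyset$, Step 1 shows that this element is $\Phi(x)^{\langle k\rangle}$ times $m$ cheap elements. Hence $\Phi(x)^{\langle k\rangle}$ is cheap.

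*Step 3.* Write a short $u_1\in E$ as a product $x_1\cdots x_q$ of two-letter words, with $q=|u_1|/2$. The words $\Phi(x_1\cdots x_j)$ are short. By (3), their increments lie in $\Phi(x_j)\,\mathcal C_{c+1}$. Step 2, $P(c+1)$ and (C2) now give $P(c)$.

The induction ends with $P(1)$. For any $s\in T$, we have $t=s\prod_k(s_kt_k)^{\langle k\rangle}$, so $t$ is cheap. ∎

## C Random Designs

We use the following result.

**Fact (Frankston et al., 2021).** *There is an absolute constant $C$ with the following property. Let $W$ be a random subset of a finite set $X$, with $|W|\le\ell$ and $\ell\ge2$. Suppose $\Pr(U\subseteq W)\le p^{|U|}$ for all $U\subseteq X$. Then a set that includes each element of $X$ independently with probability $\min\{1,Cp\log\ell\}$ contains a possible value of $W$ with probability at least $1/2$.*

### C.1 Proof of Lemma 3

Fix a target $t$.

**A base graph.** Take two copies of $\mathbb Z_g$, called left and right. For each color $k\in[m]$, join left vertex $j$ to right vertex $j+k$. This is a simple $m$-regular graph on $2g$ vertices.

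Every nonempty proper vertex set $V$ has at least $m$ outgoing edges. If its left and right parts have different sizes, each color contributes an outgoing edge. If they have equal sizes, each color contributes an even number. In that case at most one color contributes zero. Otherwise the left part would be invariant under a nonzero shift of $\mathbb Z_g$, and $V$ would be empty or full. So there are at least $2(m-1)\ge m$ outgoing edges.

**A random relation.** Put $K'=\lfloor K/g\rfloor$ and $\beta=\rho/K'\le1$. In slot $k$, assign disjoint blocks of $K'$ letters to the $g$ edges of color $k$. Do this so that $t_k$ belongs to the block of the color-$k$ edge at left vertex $0$.

Make $\rho$ copies of every vertex. Independently for each edge, choose a uniform $\rho$-subset of its block. Distribute this subset by independent uniform bijections to the copies of each of the two endpoints. Every copy now holds one letter in each slot, and hence a combination.

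These $2g\rho$ combinations are distinct. The sum of their encodings on the left equals the sum on the right. Condition on the first copy of left vertex $0$ holding $t$, an event of probability $(K')^{-m}$. Let $W$ be the set of the other $2g\rho-1$ combinations. Then $\chi(t)$ is a signed sum over $W$.

**Spread.** Consider a set $U$ of size $u\ge1$ with $\Pr(U\subseteq W)>0$. The blocks containing the letters of a combination determine its base vertex. Let $u_v$ count the members of $U\cup\{t\}$ at vertex $v$, and put
$$\partial=\sum_{vv'\text{ an edge}}|u_v-u_{v'}| .$$

There are at most $\rho^u$ ways to assign the members of $U$ to copies. Fix one such assignment. An edge $vv'$ then has at least $\max\{u_v,u_{v'}\}$ distinct prescribed letters. They all belong to its random subset with probability at most $\beta^{\max\{u_v,u_{v'}\}}$. Given this, the two bijections place them correctly with probability at most $(e/\rho)^{u_v+u_{v'}}$, since $\rho(\rho-1)\cdots(\rho-j+1)\ge(\rho/e)^j$.

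Over all edges, $u_v+u_{v'}$ sums to $m(u+1)$, and $\max\{u_v,u_{v'}\}$ sums to $(m(u+1)+\partial)/2$. Accounting for the conditioning, we obtain
$$
\begin{aligned}
\Pr(U\subseteq W)&\le(K')^m\rho^u\,(e/\rho)^{m(u+1)}\,\beta^{(m(u+1)+\partial)/2}\\
&=e^{m(u+1)}\big(\rho^{1-m/2}(K')^{-m/2}\big)^u\,\beta^{(\partial-m)/2}.
\end{aligned}
$$
If $u+1<2g$, the vertices with $u_v>0$ form a nonempty proper set. Then $\partial\ge m$, and the last factor is at most $1$. Otherwise $u\ge g$, and the last factor is at most $K^{m/2}\le K^{mu/(2g)}$. The hypothesis of the Fact therefore holds with $X=[K]^m$, $\ell=2g\rho$ and
$$p=e^{2m}K^{m/(2g)}\rho^{1-m/2}(K')^{-m/2}.$$

**Sampling.** Let $\pi=Cp\log(2g\rho)$. Suppose first that $\pi\le1/2$. A Poisson number of uniform draws, with mean $2\pi K^m$, includes each combination independently with probability $1-e^{-2\pi}\ge\pi$. By the Fact and Markov's inequality, $\lceil8\pi K^m\rceil$ draws contain a possible value of $W$ with probability at least $1/4$. If $\pi>1/2$, that many draws contain $t$ itself with probability at least $1/4$.

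The assumed bound on $n$ provides $O(m\log K)$ independent batches of this size, enough to reduce the failure probability to $K^{-m-1}$. A union bound over $t$ finishes the proof. ∎

### C.2 Proof of Theorem 2

Choose a prime $g\in[\log K,2\log K]$, so that $K^{m/(2g)}=O(1)$. Take
$$\rho=\big\lceil C'\omega\log^{(m+4)/(m-2)}K\big\rceil$$
with $C'$ sufficiently large. Since $\omega=K(K/n)^{2/(m-2)}$, the assumption $n\ge K\log^CK$ ensures $\rho\le\lfloor K/g\rfloor$. Lemma 3 gives hypothesis (a) of Lemma 2, with $\ell=2g\rho\le2K$.

Next, apply Lemma 3 to the projection of the design onto each pair of slots, with two factors and $\rho=1$. In the associated bipartite graph, a signed sum of edges equal to $\chi(i,j)$ is a unit flow from $i$ to $j$. Its support contains a path from $i$ to $j$ with fewer than $2g$ edges. As in Example 2, this path gives hypothesis (b) with $h=2g$. Lemma 2 now proves the first claim.

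For the second claim, use $\rho=1$ and a fixed prime $g>\max\{m,m/\eta\}$ in both applications of Lemma 3. Then $\ell$ and $h$ are constants. ∎

## D Lower Bounds

### D.1 Two Decoders That Are Hard to Distinguish

Let $Z$ be a finite set with involutions $\tau_1,\dots,\tau_K$. Let $p_1,\dots,p_K$ be distributions on $Z$ such that $p_i$ is invariant under $\tau_i$ and $p_i\le\kappa p_j$ for all $i,j$. For a combination $s$, write $p_s$ for the product distribution on $Z^m$ and $\tau_s$ for the slotwise map.

Fix a set $B\subseteq Z^m$. Form a graph on $B$ by joining $z$ to $\tau_sz$ whenever $s\in T$ and both points lie in $B$.

**Lemma 4.** *Let $\nu$ be a distribution on targets, and let $\theta>0$. Suppose that:*

- *for every $s\in T$, $\ \Pr_{z\sim p_s}(z\notin B\text{ or }\tau_sz\notin B)\le\theta$;*
- *for $t\sim\nu$ and $z\sim p_t$, with probability at least $1/4$ the points $z$ and $\tau_tz$ lie in $B$ and in different components.*

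*Then there are domains and two $\kappa$-balanced binary predictors such that every learner using at most $1/(2\theta)$ labels has, for one of them, $\mathbb E_{t\sim\nu}R_t\ge1/32$ with probability at least $1/4$.*

*Proof.* In every slot, domain $i$ produces the input $(i,z)$ with $z\sim p_i$. The two feature maps are
$$\phi(i,z)=\mathbf e_z,\qquad\phi'(i,z)=\mathbf e_{\tau_iz}.$$
Both have second-moment matrix $\mathrm{diag}(p_i)$ in domain $i$, so both are $\kappa$-balanced.

Define $\Theta:Z^m\to\{0,1\}$ by assigning an independent fair bit to each component of $B$, and zero outside $B$. On combination $s$, the two predictors are $f_0=\Theta(z)$ and $f_1=\Theta(\tau_sz)$. They disagree with probability at most $\theta$ on every training combination. Their expected disagreement under $\nu$ is at least $1/8$. Fix a $\Theta$ that attains at least this value.

Couple the learner's runs under $f_0$ and $f_1$. With at most $1/(2\theta)$ labels, the transcripts coincide with probability at least $1/2$, and then the outputs coincide. Since $(a-f_0)^2+(a-f_1)^2\ge(f_0-f_1)^2/2$ for every real $a$, the common output has risk at least $1/32$ for one of the two predictors. One fixed predictor accounts for at least half of this event. ∎

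### D.2 Proof of Theorem 3

Let $Z$ consist of the reduced words of length at most $w$. Put $\tau_iz=zi$ if $zi\in Z$, and $\tau_iz=z$ otherwise. Define
$$d_i(z)=\max\{|z|,|zi|\},\qquad p_i(z)\propto\kappa^{-d_i(z)} .$$
The distribution $p_i$ is invariant under $\tau_i$. By symmetry, its normalizing constant does not depend on $i$. Since $d_i(z)\in\{|z|,|z|+1\}$, we have $p_i\le\kappa p_j$.

At most $2K^{d-1}$ words have $d_i(z)=d$. Exactly two words, $\emptyset$ and $i$, have $d_i(z)=1$. Consequently, for $z\sim p_i$,
$$\Pr(d_i=d)\le(K/\kappa)^{d-1},\qquad\Pr(d_i=1)\ge1-K/\kappa .$$

Take $B=\{z\in Z^m:|z|\le w-m-1\}$. If $z$ or $\tau_sz$ lies outside $B$, then $\sum_k(d_{s_k}(z_k)-1)\ge w-2m$. With $\lambda=\kappa/(2mK)\ge1$,
$$\mathbb E\,\lambda^{\sum_k(d_{s_k}(z_k)-1)}\le\Big(1-\frac1{2m}\Big)^{-m}\le2 .$$
Markov's inequality gives the first condition of Lemma 4, with $\theta=2\lambda^{-(w-2m)}$.

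Under $p_t$, with probability at least $(1-K/\kappa)^m\ge1/2$, every $z_k$ lies in $\{\emptyset,t_k\}$. On this event, $|z|$ and $|zt|$ are at most $m$, so both points belong to $B$. A path between them in $B$, multiplied on the left by $z^{-1}$, would derive $t$ with width at most $w-1$. No such derivation exists. Lemma 4, with $\nu$ concentrated on $t$, completes the proof. ∎

### D.3 Proof of Theorem 4

Set
$$r=\big\lfloor(2^{m+3}e)^{-2/(m-2)}\,\omega\big\rfloor,\qquad b=\frac{2r}{\log_2K},\qquad\kappa_0=\frac{4emK}{b}.$$
Our assumptions give $r\le K/4$ and $b\ge4m$. For $1\le j\le r$, they also give
$$\frac{en}{j}\,2^m\Big(\frac jK\Big)^{m/2}=2^me\Big(\frac j\omega\Big)^{(m-2)/2}\le\frac18.\tag{6}$$
Throughout this proof, sums of encodings are taken modulo $2$, and $|\cdot|$ denotes Hamming weight when applied to a binary vector.

**Expansion.** Consider $j\le K$ independent uniform combinations. If the sum of their encodings has weight at most $b'$, then at least $(mj-b')/2$ of the $mj$ letters repeat an earlier letter in their slot. Each letter is a repeat with conditional probability at most $j/K$. The event therefore has probability at most
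$$2^{mj}(j/K)^{(mj-b')/2}.\tag{7}$$
By (6), (7) and a union bound, with probability at least $1-8^{-r}K^{b/2}=1-4^{-r}$, every set of exactly $r$ of the $n$ draws has a sum of weight greater than $b$.

Call $t$ *remote* if $\chi(t)$ is not a sum of fewer than $r$ of the draws. For a uniform $t$ independent of the design, apply (7) with $b'=0$. Since $\binom n{j-1}\le\frac{2j}n\binom nj$ for $j\le r$, we get
$$\Pr(t\text{ is not remote})\le\sum_{j\le r}\frac{2j}{n}\,8^{-j}\le\frac1n .$$
By Markov's inequality, at least half of the targets are remote with probability at least $1-2/n$. Both events hold together with probability at least $1-3/K$, and we condition on them.

**Width.** Take any sequence of training combinations whose encodings sum to $\chi(t)$, where $t$ is remote. Track the set of draws used an odd number of times. Its size starts at zero, changes by one at each step, and ends at $r$ or more. At some step it is exactly $r$. Hence
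$$\text{some partial sum has weight greater than }b.\tag{8}$$
The length of a prefix product in $\Gamma^m$ is at least the weight of the corresponding partial sum. This proves part 1.

**The hard instance.** Let $Z=\{0,1\}^K$, and let $\tau_i$ flip bit $i$. Under $p_i$, the bits are independent, bit $i$ is uniform, and every other bit equals one with probability $1/(\kappa+1)$. Then $p_i$ is invariant under $\tau_i$, and $p_i\le\kappa p_j$.

Take $B=\{z\in Z^m:|z|\le b/2\}$. For any combination $s$ and $z\sim p_s$, both $|z|$ and $|\tau_sz|$ are at most $m+X$, where $X$ is binomial with mean at most $mK/\kappa$. Since $b/2-m\ge b/4$, the probability that either point lies outside $B$ is at most
$$\Pr(X\ge b/4)\le\Big(\frac{4emK}{\kappa b}\Big)^{b/4}=\Big(\frac{\kappa_0}{\kappa}\Big)^{b/4}=:\theta .$$
For $\kappa\ge2\kappa_0$, we have $\theta\le1/2$.

Suppose $t$ is remote and both $z$ and $\tau_tz$ lie in $B$. A path between them in $B$ would have all partial sums of weight at most $b$, contradicting (8). For a uniform target, the two points therefore lie in different components of $B$ with probability at least $\frac12(1-\theta)\ge\frac14$. Lemma 4, with uniform $\nu$, proves part 2. ∎
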